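# Keeping Pace Without Seeing the Constraint: The Optimal Regret–Violation Trade-off under First-Order Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with time-varying constraints when the learner sees only a loss gradient, a constraint value and a constraint gradient at its own decision. Let $P$ bound the path length of the benchmark and $V$ the total variation of the constraints. If every constraint function is revealed in full, $O(\sqrt{PT})$ dynamic regret and $O(1+V)$ hard violation are known to be attainable without the Slater condition. We determine what replaces this guarantee under first-order feedback. For every $R\in[\sqrt{PT},T]$, a deterministic algorithm called GLIDE achieves, in dimension $d$, dynamic regret $\tilde O(d^2R)$ and hard violation

$$\tilde O\Big(d^3\Big(1+\frac{P^2}{R}+\min\{P,\sqrt{PV}\}\Big)\Big).$$

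It needs neither the Slater condition nor a common feasible point. We prove a lower bound for all randomized learners with local feedback, which matches up to logarithmic factors when $d=\Theta(\log T)$. In particular, bounded violation at optimal dynamic regret can be impossible even for a fixed constraint. We also show that no deterministic first-order learner attains the trade-off without prior knowledge of the dynamics.

## 1 Introduction

Online Convex Optimization (OCO) models decisions that must be made before their costs are known (Zinkevich 2003). In scheduling and resource allocation, the constraints are also unknown and change over time. A learner is then judged by its *dynamic regret* against a moving feasible benchmark and by its *hard constraint violation*, in which slack in one round cannot offset violation in another.

Wang, Yan, and Liu (2025) asked whether an algorithm can keep pace with the dynamics of both the losses and the constraints. Their algorithm, COLDQ, has $O(\sqrt{PT})$ dynamic regret and $O(1+V)$ hard violation without the Slater condition. Each guarantee depends on only one source of change.

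COLDQ uses one gradient of each loss, but it uses the *entire* constraint function. It therefore knows where yesterday's feasible region ended, including in directions it has never tried. A system that measures its constraint only at the operating point has no such map. Without a Slater margin, it may have to cross a boundary to discover it. Known first-order methods pay $\tilde O(\sqrt{PT})$ violation or more, however slowly the constraints change.

This leads to our question: *How small can the hard violation be, at a given dynamic regret, when the constraint is observed only where the learner plays?*

**Contributions.**

- We propose Guided Learning wIth Damped stEps (GLIDE). Up to factors polynomial in $d$ and $\log T$, it has regret $R$ and violation $1+P^2/R+\min\{P,\sqrt{PV}\}$ for every $R\in[\sqrt{PT},T]$.
- We prove that all three terms are necessary, as is regret of order $\sqrt{PT}$. The lower bounds allow randomization and arbitrary local information. They hold against the per-round minimizers, which form the benchmark of COLDQ.
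- With $P=T^{V_x}$, $V=T^{V_g}$ and $V_x<1$, it follows that local feedback can reproduce the exponents of COLDQ if and only if $V_x\le V_g$. For an exactly fixed constraint, polylogarithmic violation at regret $\tilde O(\sqrt{PT})$ is possible if and only if $V_x\le1/3$.
- We show that deterministic first-order learners need prior knowledge of the dynamics, unlike learners that see the whole constraint.

| Reference | Constraint feedback | Dynamic regret | Hard violation |
|---|---|---|---|
| Wang, Yan, and Liu (2025) | Whole function | $\sqrt{PT}$ | $1+V$ |
| Supantha and Sinha (2025) | Whole function | $\sqrt{PT}$ | $\sqrt{PT}$ |
| Supantha and Sinha (2025) | First-order | $P\sqrt T$ | $T^{3/4}+\sqrt{PT}$ |
| Lekeufack and Jordan (2024), with a common feasible point | First-order | $\sqrt{PT}$ | $\sqrt{PT}$ |
| GLIDE and matching lower bound | First-order | $\sqrt{PT}$ | $1+P^{3/2}/\sqrt T+\min\{P,\sqrt{PV}\}$ |
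| GLIDE and matching lower bound | First-order | $R$ | $1+P^2/R+\min\{P,\sqrt{PV}\}$ |

*Table 1: Performance bounds without logarithmic factors. The earlier bounds are dimension-free, while ours have polynomial factors in $d$.*

## 2 Related Work

### 2.1 OCO with Fixed Constraints

Mahdavi, Jin, and Yang (2012) replaced projections by long-term constraints, and Yuan and Lamperski (2018) introduced hard violation. With a known constraint function, Guo et al. (2022) obtained $O(\sqrt T)$ static regret and $O(1)$ hard violation. Hutchinson and Alizadeh (2025) avoided violation using first-order constraint information, for static regret and given a strictly feasible point. Without functional constraints, $\sqrt{PT}$ is the optimal regret against all sequences of path length $P$ (Zhang, Lu, and Zhou 2018).

### 2.2 OCO with Time-Varying Constraints

Chen, Ling, and Giannakis (2017) and Liu et al. (2021) bounded soft violation in terms of constraint variation. COLDQ obtained $O(1+V)$ for hard violation. Hamoud, Usmanova, and Levy (2025) studied zero violation under slow change and strict feasibility.

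For arbitrary constraints, Sinha and Vaze (2024) obtained $\tilde O(\sqrt T)$ static regret and violation. Table 1 lists dynamic extensions. Balasundaram, Mahendran, and Vaze (2026) and Sarkar and Chakrabartty (2026) exploit finite-dimensional geometry, with static benchmarks and fully revealed constraints.

**Comparisons.** In fixed dimension, GLIDE improves the first-order violation bound $\tilde O(\sqrt{PT})$ by a polynomial factor whenever $V_x<1$. Several of its ingredients come from earlier work.

- Its guide combines the Steiner point of a work function (Sellke 2020; Argue et al. 2020) with perturbed-leader smoothing (Kalai and Vempala 2005; Abernethy et al. 2014). Halving its learning rate plays the role of the exponential weighting of Sinha and Vaze (2024).
- Querying at a running average follows Nesterov and Shikhman (2015) and Cutkosky (2019). Serious and null steps come from bundle methods (Kiwiel 1990).
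- We use barycentric spanners (Awerbuch and Kleinberg 2008) and the center-of-gravity method (see Nemirovski and Yudin 1983).

The new step is to enclose a whole block of future targets in a polytope with $2d$ vertices, repair those vertices by cutting planes, and charge the repairs to the guide's potential.

## 3 Constrained Online Convex Optimization

In each round $t=1,\dots,T$, where $T\ge2$, the learner picks $x_t\in\mathcal X$. There is a convex loss $f_t$, and there are convex constraints $g_t^1,\dots,g_t^N\le0$. Write $g_t=\sum_n[g_t^n]_+$.

Under *first-order feedback*, the learner observes a subgradient $\ell_t=\nabla f_t(x_t)$ and the *cut*

$$h_t(x)=g_t(x_t)+\langle\nabla g_t(x_t),x-x_t\rangle\le g_t(x).$$

Our main lower bounds allow *local feedback*, which reveals the germs of $f_t$ and $g_t$ at $x_t$. Functions that agree on a neighborhood of $x_t$ give the same local feedback.

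### 3.1 Assumptions

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior and diameter at most $1$, and contains $0$.*

**Assumption 2.** *The subgradients of $f_t$ and $g_t$ on $\mathcal X$ have norm at most $1$.*

Other bounds reduce to these by rescaling. Feasible regions may have empty interior, so affine equality constraints are allowed.

### 3.2 Performance Metrics

For $P\in[1,T]$, let $\mathcal U_P$ consist of the sequences in $\mathcal X$ with

$$g_t(u_t)=0\ \text{ for all }t,\qquad 1+\sum_{t=2}^T\|u_t-u_{t-1}\|\le P.$$

Define

$$\mathrm{REG}=\sup_{u\in\mathcal U_P}\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad \mathrm{VIO}=\sum_{t=1}^Tg_t(x_t).$$

If $\mathcal U_P$ contains a sequence of per-round constrained minimizers, then $\mathrm{REG}$ is exactly the dynamic regret of Wang, Yan, and Liu. Our upper bounds do not need this property. All our hard instances have it.

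### 3.3 Variation Measures

A *$(P,V)$-instance* satisfies Assumptions 1 and 2, has $\mathcal U_P\neq\emptyset$, and obeys

$$\sum_{t=2}^T\max_{x\in\mathcal X}|g_t(x)-g_{t-1}(x)|\le V.$$

The left side is at most $\sqrt N$ times the variation measure used for COLDQ. On such an instance, $0\le g_t\le1$. The learner knows $T$, $P$ and $V$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $\log T$.

## 4 Guided Learning with Damped Steps (GLIDE)

Fix $R\in[\sqrt{PT},T]$ and set

$$\mu=2\ln(2^dT),\qquad A=(\mu+3)P,\qquad \eta_0=\frac{P}{3dR},$$

$$M=\big\lceil(1+5d^2\ln(4T^3))(1+\log_2(4T^3))\big\rceil,\qquad B^*=\big\lfloor\min\{R/P,\sqrt{P/V}\}\big\rfloor,$$

where $P/0=\infty$. If $B^*\ge2M$, GLIDE runs in *damped mode* with $B=B^*$. Otherwise it runs in *direct mode* with $B=1$. In both modes,

$$\eta_0B\le\frac1{3d},\qquad \eta_0^2T\le P,\qquad\text{and either } B=1\text{ or }B^2V\le P.\tag{1}$$

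Damped mode begins with a short warm start. The other rounds are divided into blocks of length $B$, the last possibly shorter. Sums in Lemmas 1–5 range over these rounds.

### 4.1 Penalty from Observed Cuts

Within a block, let $F$ be the maximum of $0$ and the cuts stored so far in that block. Define

$$\Psi(x)=\min_{y\in\mathcal X}\big\{\|x-y\|+B^2F(y)\big\}.\tag{2}$$

This is the price of repairing $x$, counting both the distance moved and the remaining violation. Let $F_j$ and $\Psi_j$ be these functions at the end of block $j$.

**Lemma 1.** *The function $\Psi$ is convex and $1$-Lipschitz, and $F\le\Psi\le B^2F\le B^2$ on $\mathcal X$. If $u\in\mathcal U_P$ and $\bar u_j$ is its value in the first round of block $j$, then $\sum_j\Psi_j(\bar u_j)\le P$.*

### 4.2 The Guide

The guide maintains a work function $W_j:\mathcal X\to\mathbb R$, a learning rate $\eta$ and a virtual queue $Q$. Their initial values are $0$, $\eta_0$ and $0$. Let $\xi\in\mathbb R^d$ have density $q(\xi)\propto e^{-\|\xi\|}$, and put

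$$\Phi_j(\xi)=\min_{x\in\mathcal X}\{W_j(x)+\langle\xi,x\rangle\},\qquad S_j(\theta)=\mathbb E\,\nabla\Phi_j(\xi+\theta).$$

The function $\Phi_j$ is concave and Lipschitz. Almost everywhere its gradient is the minimizer, so $S_j(\theta)\in\mathcal X$.

In round $t$ of block $j$, the *guide point* is $m_t=S_j(\theta_t)$, where $\theta_t$ is $\eta$ times the sum of the earlier loss gradients in the block. At the end of the block, let $\theta^j$ be $\eta$ times the sum of all its loss gradients, and compute

$$\begin{aligned}
W_j^+(x)&=W_j(x)+\langle\theta^j,x\rangle+\Psi_j(x),\\
W_{j+1}(x)&=\min_{x'\in\mathcal X}\{W_j^+(x')+\mu\|x-x'\|\},\\
\Phi_j^+(\xi)&=\min_{x\in\mathcal X}\{W_j^+(x)+\langle\xi,x\rangle\},\\
D_j&=\mathbb E\big[\Phi_j^+(\xi)-\Phi_j(\xi+\theta^j)\big]\ge0 .
\end{aligned}\tag{3}$$

Add $D_j$ to $Q$. If now $Q>3A$, *restart*: set $W_{j+1}=0$ and $Q=0$, and halve $\eta$.

The guide controls the penalty on the whole region

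$$Z_j=\big\{\mathbb E[\varphi(\xi)\nabla\Phi_j(\xi)]:\ 0\le\varphi\le2,\ \mathbb E\varphi(\xi)=1\big\}\subseteq\mathcal X.$$

**Lemma 2.** *The guide has the following properties.*

1. *For every $u\in\mathcal U_P$, $\sum_t\langle\ell_t,m_t-u_t\rangle\le A/\eta_0$.*
2. *$\sum_j\max_{p\in Z_j}\Psi_j(p)=O(A\log T)$.*
3. *Within a block, $\|m_t-m_{t-1}\|\le\eta_0$. The sum of $\|m_t-m_{t-1}\|$ over block boundaries is $O(A\log T+\eta_0T/B)$.*

### 4.3 Look-Ahead and Repair

Let $m_t^-=m_t$ in the first round of a block and $m_t^-=m_{t-1}$ otherwise. Define the *look-ahead point* $p_t$ by

$$m_t=\Big(1-\frac1B\Big)m_t^-+\frac1B\,p_t.\tag{4}$$

**Lemma 3.** *At the start of block $j$ one can choose $p^1,\dots,p^{2d}\in Z_j$ whose convex hull contains every $p_t$ of the block, whatever its losses are.*

Let $r$ be the smallest element of $\{1/T,2/T,4/T,\dots\}$ with $r\ge2\max_i\Psi(p^i)$. The *repaired vertex* $y^i$ is the centroid of

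$$K_i=\{y\in\mathcal X:\ \|y-p^i\|+B^2F(y)\le r\}.\tag{5}$$

These objects are recomputed whenever $F$ changes. Write $r_j$ for the value of $r$ at the end of block $j$.

### 4.4 Algorithm Intuition

Playing the guide points gives violation of order $P$. To do better, GLIDE moves only a $1/B$ fraction of the way from a nearly feasible anchor toward a target. If the observed cut exposes the target as infeasible, the move is undone. The discovery then costs $1/B$ of what playing the target would have cost.

Aiming at the guide point itself would make the learner react too slowly to the losses. Aiming at the repaired look-ahead point removes that delay, so only repairs and jumps of the guide cause lag. They cost about $BP$ in regret. Discoveries cost about $P/B$ in violation, and drift under the slowly moving anchor costs about $BV$.

### 4.5 The GLIDE Algorithm

In direct mode, GLIDE plays $x_t=m_t$, stores $h_t$, and updates the guide after every round. Damped mode is as follows.

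**Algorithm 1: GLIDE in damped mode**

1. *Warm start.* For $\lceil3d\ln T\rceil$ rounds, play the centroid of the set of $x\in\mathcal X$ with $\langle\nabla g_s(x_s),x-x_s\rangle\le0$ for all earlier $s$. Stop early if a zero violation is observed. The point with the smallest observed violation is the first anchor.
2. At the start of each block, set $F=0$ and choose $p^1,\dots,p^{2d}$ by Lemma 3.
3. In round $t$, with anchor $z_t$, write $p_t=\sum_i\lambda_ip^i$ as a convex combination. Set $y_t=\sum_i\lambda_iy^i$ and play
$$x_t=\Big(1-\frac1B\Big)z_t+\frac1B\,y_t.\tag{6}$$
4. If $B^2h_t(y_t)\le r$, take a *serious step*: set $z_{t+1}=x_t$. Otherwise take a *null step*: set $z_{t+1}=z_t$, store $h_t$, and recompute $r$ and the $y^i$.
5. At the end of each block, update the guide as in Section 4.2.

The algorithm is deterministic. We treat its integrals, centroids and spanners as exact, since our subject is feedback and not running time.

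## 5 Performance Bounds of GLIDE

All proofs are in the Appendix.

### 5.1 Preliminary Analysis

Both lemmas here concern damped mode. The first shows that null steps are rare although the target changes in every round.

**Lemma 4.** *Each block has at most $M$ null steps. In block $j$, $\|y_t-p_t\|\le r_j$ in every round, and $h_t(y_t)\le2r_j$ at every null step. Moreover, $\sum_jr_j=O(A\log T)$.*

Hence at least half of the steps in a full block are serious, and errors decay in $O(B)$ rounds.

**Lemma 5.** *Let $s_t,e_t\ge0$. Suppose $s_{t+1}\le(1-1/B)s_t+e_t$ at serious steps and $s_{t+1}\le s_t+e_t$ at null steps. If $s_{\rm init}$ is the first term, then $\sum_ts_t\le4B(s_{\rm init}+\sum_te_t)$.*

### 5.2 Bounding Dynamic Regret

We apply Lemma 5 to the distance between the anchor and the guide.

**Theorem 1.** *On every $(P,V)$-instance, GLIDE satisfies*

$$\mathrm{REG}=O\big(A/\eta_0+BA\log T+\eta_0MT\big)=\tilde O(d^2R).$$

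### 5.3 Bounding Hard Constraint Violation

We next apply Lemma 5 to the violation at the anchor.

**Theorem 2.** *On every $(P,V)$-instance, GLIDE satisfies*

$$\mathrm{VIO}=O(d\log T)+\tilde O\Big(d^3\Big(\frac{P^2}R+\min\{P,\sqrt{PV}\}\Big)\Big).$$

### 5.4 Lower Bounds

The hard instances hide a boundary near each of $\lfloor P\rfloor$ successive optima. Approaching a boundary over $b$ rounds costs regret of order $b$ and an expected overshoot of order $1/b$.

**Theorem 3.** *Let $d\ge3$ and $\rho=P^{-2/(d-2)}/8$. There is a set $\mathcal X\subset\mathbb R^d$ on which the following hold for every randomized learner with local feedback.*

1. *Let $P\le R\le\rho T/400$. If $\mathbb E\,\mathrm{REG}\le R$ on every $(P,V)$-instance, then on some $(P,V)$-instance*
$$\mathbb E\,\mathrm{VIO}=\Omega\Big(\rho^2\Big(1+\frac{P^2}R+\min\{P,\sqrt{PV}\}\Big)\Big).$$
2. *If $V>0$, then $\mathbb E\,\mathrm{REG}=\Omega(\sqrt{PT})$ on some $(P,V)$-instance.*

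*Both statements remain true when restricted to instances that are fixed in advance and have per-round constrained minimizers in $\mathcal U_P$.*

The next theorem explains why GLIDE has no parameter-free deterministic counterpart.

**Theorem 4.** *Let $d=2$ and $1\le S\le T$. On a suitable rectangle $\mathcal X$, every deterministic learner with first-order feedback has at least one of the following:*

- *violation $\Omega(S)$ on an instance with a fixed loss and a fixed constraint;*
- *regret $\Omega(T)$ against per-round constrained minimizers of path length at most $S$, on an instance with constraint variation at most $S$.*

### 5.5 Regret and Constraint Violation Bounds

For both corollaries, let $2+\log_2T\le d=O(\log T)$, so that $\rho\ge1/32$. They follow from Theorems 1–3 by running GLIDE with the regret budget divided by a power of $\log T$.

**Corollary 1 (Optimal Trade-off).** *There are constants $c,C>0$ such that the following holds for $\sqrt{PT}\log^CT\le R\le cT$. Among first-order learners with expected regret at most $R$ on all $(P,V)$-instances, the least worst-case expected violation is*

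$$\tilde\Theta\Big(1+\frac{P^2}R+\min\{P,\sqrt{PV}\}\Big).$$

*Randomization and additional local information do not improve this rate.*

**Corollary 2 (Keeping Pace).** *Let $P=T^{V_x}$ and $V=T^{V_g}$, with $V_x\in[0,1)$ and $V_g\in[0,1]$. At regret $\tilde O(T^{(1+V_x)/2})$, the optimal violation is $\tilde\Theta(T^\kappa)$, where*

$$\kappa=\max\Big\{\frac{3V_x-1}2,\ \frac{V_x+\min\{V_x,V_g\}}2\Big\}.$$

*For $V=0$, it is $\tilde\Theta(1+T^{(3V_x-1)/2})$.*

**Remark.** The upper bounds hold in every dimension. In a fixed dimension, the violation lower bound loses a factor $P^{4/(d-2)}$. We do not determine the exact exponent for each small $d$, or the best powers of $d$.

## 6 Conclusions

When constraints are revealed in full, the violation can be bounded by their variation alone. Under first-order feedback it also depends on how far the benchmark travels and how quickly the learner must follow. We determined this dependence up to factors polynomial in the dimension and $\log T$. Discovering boundaries costs $P^2/R$, and following their drift costs $\min\{P,\sqrt{PV}\}$. The corresponding trade-offs for smooth constraints and for value-only feedback remain open, as does whether randomization can remove the need for tuning.

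# Appendix

## A Auxiliary Lemmas

**Lemma 6 (Grünbaum 1960).** *A closed halfspace whose interior does not contain the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.*

**Lemma 7 (Smoothing).** *We have $\mathbb E\xi=0$, $\mathbb E\|\xi\|=d$, $\mathbb E[\|\xi\|-\mu]_+\le1/T$, and*

$$e^{-\|\theta\|}\le q(\xi-\theta)/q(\xi)\le e^{\|\theta\|}.$$

*If $H$ is bounded and measurable, or Lipschitz, then the derivative of $\theta\mapsto\mathbb EH(\xi+\theta)$ in any unit direction has norm at most $\mathbb E\|H(\xi+\theta)\|$.*

*Proof:* The density is symmetric, and $\|\xi\|$ has the Gamma$(d,1)$ law. Hence

$$\mathbb E[\|\xi\|-\mu]_+\le\mathbb Ee^{(\|\xi\|-\mu)/2}=2^de^{-\mu/2}=1/T.$$

The ratio bound holds because $\ln q$ is $1$-Lipschitz. For the last claim, differentiate $\int H(\xi)q(\xi-\theta)\,d\xi$ under the integral and use $\|\nabla q\|\le q$ almost everywhere. ∎

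**Lemma 8 (Warm Start).** *The first anchor $z$ satisfies $g_t(z)\le2V+1/T$ for all $t$.*

*Proof:* Take $u\in\mathcal U_P$. Every $g_t$ is at most $V+1/T$ on the set $u_1+(\mathcal X-u_1)/T$, which has relative volume $T^{-d}$. If all observed violations exceeded $V+1/T$, no cut would remove any point of this set. By Lemma 6, however, the remaining relative volume would be at most $(1-1/e)^{3d\ln T}<T^{-d}$.

So the observed violation at $z$ is at most $V+1/T$. Changing the round adds at most $V$. ∎

## B Proof of Lemma 1

The function $\Psi$ is a partial minimum of a jointly convex function, and it is a minimum of $1$-Lipschitz functions of $x$. It is therefore convex and $1$-Lipschitz on $\mathbb R^d$.

Since $F$ is nonnegative and $1$-Lipschitz, $F(x)\le\|x-y\|+B^2F(y)$ for all $y$. Thus $F\le\Psi$. Taking $y=x$ gives $\Psi\le B^2F$ on $\mathcal X$, and $h_t\le g_t\le1$ gives $F\le1$.

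The constraint in the first round of block $j$ vanishes at $\bar u_j$. So $F_j(\bar u_j)$ is at most the constraint variation inside that block. This variation is zero if $B=1$. Otherwise, $\sum_j\Psi_j(\bar u_j)\le B^2V\le P$ by (1). ∎

## C Proof of Lemma 2

**Step 1: The queue increment dominates the penalty on $Z_j$.** Let $p=\mathbb E[\varphi\nabla\Phi_j]\in Z_j$. By Lemma 1 there are $a$ and $b$ with

$$\|a\|\le1,\qquad \langle a,p\rangle-b=\Psi_j(p),\qquad \Psi_j(x)\ge[\langle a,x\rangle-b]_+\ \text{ for all }x.$$

Writing $\zeta=\xi+\theta^j$, we obtain

$$\Phi_j^+(\xi)\ge\max\{\Phi_j(\zeta),\ \Phi_j(\zeta+a)-b\}.$$

Concavity gives $\Phi_j(\zeta+a)-\Phi_j(\zeta)\ge\langle a,\nabla\Phi_j(\zeta+a)\rangle$. Since $\|\theta^j+a\|\le2$ and $0\le\varphi\le2$, Lemma 7 yields

$$\begin{aligned}
D_j&\ge\mathbb E\big[\langle a,\nabla\Phi_j(\xi+\theta^j+a)\rangle-b\big]_+\\
&\ge e^{-2}\,\mathbb E\big[\langle a,\nabla\Phi_j(\xi)\rangle-b\big]_+\\
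&\ge\frac1{2e^2}\,\mathbb E\big[\varphi(\xi)\big(\langle a,\nabla\Phi_j(\xi)\rangle-b\big)\big]\ \ge\ \frac{\Psi_j(p)}{15}.
\end{aligned}\tag{7}$$

**Step 2: A potential inequality.** The map $S_j$ is the gradient of $\theta\mapsto\mathbb E\Phi_j(\xi+\theta)$. It is $1$-Lipschitz by Lemma 7 with $H=\nabla\Phi_j$. Therefore

$$\mathbb E\Phi_j(\xi+\theta^j)-\mathbb E\Phi_j(\xi)\ge\sum_{t\in\text{block }j}\big(\eta\langle\ell_t,m_t\rangle-\eta^2/2\big).$$

For $x,x'\in\mathcal X$ we have $\mu\|x-x'\|+\langle\xi,x-x'\rangle\ge-[\|\xi\|-\mu]_+$. Hence

$$\Phi_j^+(\xi)-[\|\xi\|-\mu]_+\le\Phi_{j+1}(\xi)\le\Phi_j^+(\xi),\tag{8}$$

where $\Phi_{j+1}$ is taken before any restart. Combining these bounds gives

$$\mathbb E\Phi_{j+1}(\xi)-\mathbb E\Phi_j(\xi)\ge\sum_{t\in\text{block }j}\big(\eta\langle\ell_t,m_t\rangle-\eta^2/2\big)+D_j-\frac1T.\tag{9}$$

Call the blocks between consecutive restarts a *phase*, and fix $u\in\mathcal U_P$. At the start of a phase $W=0$, so $\mathbb E\Phi(\xi)\ge-d$. Because $\mathbb E\xi=0$, we always have $\mathbb E\Phi(\xi)\le\min_x W(x)$. Following the points $\bar u_j$ through (3) therefore bounds the potential at the end of the phase by

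$$\sum_{j\in\text{phase}}\big(\langle\theta^j,\bar u_j\rangle+\Psi_j(\bar u_j)\big)+\mu(P-1)
\le\eta\sum_{t\in\text{phase}}\langle\ell_t,u_t\rangle+(\mu+1)(P-1)+P.$$

Here we used Lemma 1, and the fact that replacing $\bar u_j$ by $u_t$ costs at most $\eta B(P-1)\le P-1$.

Now sum (9) over the phase. Using $d\le\mu$ and $\eta^2T\le P$, we get

$$\eta\sum_{t\in\text{phase}}\langle\ell_t,m_t-u_t\rangle+\sum_{j\in\text{phase}}D_j\le d+1+(\mu+1)(P-1)+2P\le A.\tag{10}$$

**Step 3: Restarts.** By (10), the linear regret of a phase with rate $\eta$ is at most $A/\eta$. If the phase ends in a restart, its linear regret is below $-2A/\eta$. Thus every phase before the last has negative regret. The next-to-last phase, if there is one, also cancels the bound $A/(\eta/2)$ of the last. This proves Part 1.

The linear regret of a phase is at least $-T$, so a restart requires $\eta T>2A$. There are therefore $O(\log T)$ phases. By Lemma 1,

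$$D_j\le\max_{\mathcal X}\Psi_j\le1+\Psi_j(\bar u_j)\le A,$$

so $Q$ never exceeds $4A$. It follows that $\sum_jD_j=O(A\log T)$, and (7) gives Part 2.

**Step 4: Movement.** The bound within a block follows because $S_j$ is $1$-Lipschitz. At a boundary without a restart, apply Lemma 7 to $H(\xi)=\Phi_{j+1}(\xi)-\Phi_j(\xi+\theta^j)$. By (8) and the pointwise inequality $\Phi_j^+(\xi)\ge\Phi_j(\xi+\theta^j)$,

$$\|S_{j+1}(0)-S_j(\theta^j)\|\le\mathbb E|H(\xi)|\le D_j+1/T.$$

The guide point thus moves by at most $\eta_0+D_j+1/T$. At a restart it moves by at most $1$. Summing over at most $T/B$ boundaries proves Part 3. ∎

## D Proof of Lemma 3

Let $c=S_j(0)$. The set $Z_j$ is convex and compact, being a continuous linear image of a weak-* compact convex set. It is symmetric about $c$, via $\varphi\mapsto2-\varphi$.

In the linear span of $Z_j-c$, choose a basis from $Z_j-c$ with the largest absolute determinant. Pad it with zeros to obtain $b_1,\dots,b_d$. By Cramer's rule, every element of $Z_j-c$ equals $\sum_i\alpha_ib_i$ with all $|\alpha_i|\le1$. Let $p^1,\dots,p^{2d}$ be the points $c\pm b_i$. Their convex hull contains $c+(Z_j-c)/d$.

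Put $\varphi_\theta(\xi)=q(\xi-\theta)/q(\xi)$, so that $S_j(\theta)=\mathbb E[\varphi_\theta\nabla\Phi_j]$ and $\mathbb E\varphi_\theta=1$. Let $s=\eta B\le1/(3d)$. On the ball $\|\theta\|\le s$, we have $|\varphi_\theta-\varphi_{\theta'}|\le e^s\|\theta-\theta'\|$.

In the first round of the block, $p_t=c$. In later rounds, $p_t=\mathbb E[\varphi\nabla\Phi_j]$ with

$$\varphi=\varphi_{\theta_{t-1}}+B(\varphi_{\theta_t}-\varphi_{\theta_{t-1}}),\qquad \mathbb E\varphi=1,\qquad|\varphi-1|\le2se^s\le1/d.$$

The weight $1+d(\varphi-1)$ lies in $[0,2]$ and has mean $1$. Hence $c+d(p_t-c)\in Z_j$, as required. ∎

## E Proof of Lemma 4

The function $y\mapsto\|y-p^i\|+B^2F(y)$ is $2T^2$-Lipschitz. Its minimum over $\mathcal X$, attained at some $y^*$, is at most $r/2$. Since $r\ge1/T$, the set $K_i$ contains $y^*+(\mathcal X-y^*)/(4T^3)$. So at all times

$$\operatorname{vol}K_i\ge(4T^3)^{-d}\operatorname{vol}\mathcal X.\tag{11}$$

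At a null step, $B^2h_t(y^i)>r$ for some $i$, because $h_t$ is affine. Suppose $r$ does not increase at this step. Then no set in (5) grows, and the new $K_i$ lies in the halfspace $\{B^2h_t\le r\}$, which excludes the old centroid. By Lemma 6 and (11), at most $5d^2\ln(4T^3)$ such steps occur for each value of $r$.

Within a block, $r$ is nondecreasing and lies in $[1/T,4T^2]$. It takes at most $1+\log_2(4T^3)$ values. There are therefore at most $M$ null steps.

Since $y^i\in K_i$, we have $\|y^i-p^i\|\le r\le r_j$, and so $\|y_t-p_t\|\le r_j$. At a null step $h_t$ is stored. For each vertex $y^i$ used in that round, Lemma 1 then gives

$$h_t(y^i)\le F_j(p^i)+r_j\le\Psi_j(p^i)+r_j\le2r_j.$$

Averaging gives $h_t(y_t)\le2r_j$.

Finally, $r_j\le4\max_{p\in Z_j}\Psi_j(p)+1/T$. Part 2 of Lemma 2 bounds the sum. ∎

## F Proof of Lemma 5

Unroll the recursion, viewing $s_{\rm init}$ and the $e_t$ as inputs. A full block has at least $B/2$ serious steps, so it multiplies every earlier input by at most $(1-1/B)^{B/2}\le e^{-1/2}$.

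An input has weight at most $1$ in the rest of its own block, and at most $e^{-(k-1)/2}$ in the $k$-th following block. Its total weight is at most

$$B\Big(1+\frac1{1-e^{-1/2}}\Big)\le4B.\qquad∎$$

## G Proof of Theorem 1

For $u\in\mathcal U_P$, convexity gives

$$f_t(x_t)-f_t(u_t)\le\langle\ell_t,m_t-u_t\rangle+\|x_t-m_t\|.$$

The first terms sum to at most $A/\eta_0$ by Lemma 2. In direct mode the second terms vanish.

In damped mode, let $s_t=\|z_t-m_t^-\|$. Subtracting (4) from (6) and using Lemma 4, we get

$$\|x_t-m_t\|\le(1-1/B)s_t+r_j/B.\tag{12}$$

At a serious step, (12) bounds $\|z_{t+1}-m_t\|$. At a null step, $\|z_{t+1}-m_t\|\le s_t+\eta_0$. Also $m_{t+1}^-=m_t$, except at a block boundary, where the jump of the guide must be added.

There are at most $2T/B$ blocks. By Lemmas 2 and 4, Lemma 5 applies with $s_{\rm init}\le1$ and

$$\sum_te_t=O(A\log T+\eta_0MT/B).$$

Together with (12), this gives

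$$\sum_t\|x_t-m_t\|=O(BA\log T+\eta_0MT).$$

The warm start adds $O(d\log T)$, which is absorbed because $A\ge d$. To finish, note that

$$A/\eta_0=3d(\mu+3)R,\qquad BA\le(\mu+3)R,\qquad \eta_0MT\le \frac{MR}{3d},$$

where the last inequality uses $PT\le R^2$. ∎

## H Proof of Theorem 2

**Direct mode.** Here $x_t=S_j(0)\in Z_j$ and $g_t(x_t)=F_j(x_t)\le\Psi_j(x_t)$. Lemma 2 gives $\mathrm{VIO}=O(A\log T)=\tilde O(dP)$. This suffices if $V\ge P$. If $V<P$, then $B^*<2M$ implies

$$P\le2M\max\{P^2/R,\sqrt{PV}\},$$

and the claim follows from $M=\tilde O(d^2)$.

**Damped mode.** Let $s_t=g_t(z_t)$. The cut $h_t$ is affine, lies below $g_t$, and equals $g_t$ at $x_t$. So (6) gives

$$g_t(x_t)\le\Big(1-\frac1B\Big)s_t+\frac{h_t(y_t)}B.\tag{13}$$

The last term is at most $r_j/B^3$ at a serious step. By Lemma 4 it is at most $2r_j/B$ at a null step.

Put $\delta_t=\max_{\mathcal X}|g_{t+1}-g_t|$. Then

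$$s_{t+1}\le\begin{cases}(1-1/B)s_t+r_j/B^3+\delta_t&\text{at a serious step},\\ s_t+\delta_t&\text{at a null step}.\end{cases}$$

Lemmas 5 and 8 yield

$$\sum_ts_t\le12BV+4+\frac4B\sum_jr_j.$$

Now sum (13), using that each block has at most $M$ null steps, and add the warm start:

$$\mathrm{VIO}\le O(d\log T)+12BV+\frac{2M+5}B\sum_jr_j.$$

By (1), $BV\le P/B$. By Lemma 4, the last term is $\tilde O(d^3P/B)$. In this mode $V\le P$ and $P/B\le2\max\{P^2/R,\sqrt{PV}\}$, which proves the theorem. ∎

## I Proof of Theorem 3

We work on

$$\mathcal X=\{(w,s)\in\mathbb R^{d-1}\times\mathbb R:\ \|w\|\le1,\ |s|\le1\}$$

with $3$-Lipschitz functions. Shrinking the domain by a factor $3$ and dividing function values by $9$ restores Assumptions 1 and 2. After this rescaling, a feasible sequence with at most $n-1$ changes belongs to $\mathcal U_P$ whenever $n\le P$. We construct random instances, and fixed hard instances follow by averaging.

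### Hidden boundaries

Let $n\le P$ be a positive integer. A cap of Euclidean radius $\varepsilon\le1$ on the sphere $S^{d-2}$ has normalized measure at most $\varepsilon^{d-2}$. A maximal packing with $\varepsilon=\sqrt{8\rho}=P^{-1/(d-2)}$ therefore provides unit vectors $a_1,\dots,a_n$ with $\|a_i-a_k\|^2\ge8\rho$ for $i\ne k$.

Define $\Delta_i(w,s)=1-\langle a_i,w\rangle\in[0,2]$. The sets $C_i=\{\Delta_i\le\rho\}$ are pairwise disjoint, because $\|a_i+a_k\|^2\le4-8\rho<(2-2\rho)^2$.

Independently draw uniform signs $\sigma_i$ and uniform thresholds $\tau_i\in(0,\rho/4)$. Put

$$\gamma_i^\sigma(w,s)=\frac{\rho(1+\sigma s)}2-\Delta_i(w,s),\qquad G_i=[\gamma_i^{\sigma_i}-\tau_i]_+,\qquad G=\sum_iG_i.$$

Each $G_i$ is convex and vanishes outside $C_i$, so $G=\max_iG_i$ is convex and $2$-Lipschitz.

Divide time into $n$ epochs of at least $\lfloor T/n\rfloor$ rounds each. For $\lambda\in(0,1]$, let $L_t=\lambda\Delta_i$ in epoch $i$. During that epoch, both $L_t$ and $G$ vanish at $(a_i,-\sigma_i)$.

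**Lemma 9.** *Suppose the learner knows all $L_t$ and receives local feedback on $G$. For every integer $1\le b\le\lfloor T/n\rfloor$,*

$$n\le\frac{64b}\rho\,\mathbb E\sum_tG(x_t)+\frac{11}{\lambda\rho b}\,\mathbb E\sum_tL_t(x_t).\tag{14}$$

*Proof:* Call round $t$ *$i$-relevant* if it lies in epoch $i$ or if $x_t\in C_i$. Fix $i$, the learner's randomness, and all $(\sigma_k,\tau_k)$ with $k\ne i$.

Consider the *reference run*, in which $G_i$ is deleted. It does not depend on $(\sigma_i,\tau_i)$. The true run makes the same decisions up to and including the first round with $\gamma_i^{\sigma_i}(x_t)\ge\tau_i$, and any such round is $i$-relevant. Examine the first $b$ $i$-relevant rounds of the reference run.

*Case 1: In one of these rounds, $\gamma_i^\sigma(x_t)\ge\rho/8$ for some sign $\sigma$.* Suppose $\sigma_i=\sigma$ and $\tau_i\le\rho/8$. Then the first crossing occurs among these $b$ rounds. At that crossing, $G_i(x_t)$ is at least the distance from $\tau_i$ to the nearest of the $b$ values of $\gamma_i^\sigma$ at or above it.

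These values split $(0,\rho/8]$ into at most $b$ intervals, whose squared lengths sum to at least $(\rho/8)^2/b$. Integrating over $(\sigma_i,\tau_i)$ gives

$$\mathbb E\sum_tG_i(x_t)\ge\frac12\cdot\frac4\rho\cdot\frac{(\rho/8)^2}{2b}=\frac\rho{64b}.$$

*Case 2: In all these rounds, $\gamma_i^\sigma(x_t)<\rho/8$ for both signs.* With probability $1/2$ we have $\tau_i\ge\rho/8$, and then the two runs agree through these rounds.

If such a round lies in epoch $i$, then $\max_\sigma\gamma_i^\sigma\ge\rho/2-\Delta_i$ gives $\Delta_i(x_t)>3\rho/8$. If it lies in an epoch $k\neq i$, then $x_t\in C_i$ gives $\Delta_k(x_t)>\rho$. The expected sum of $L_t(x_t)$ over the $i$-relevant rounds is therefore at least $3\lambda\rho b/16$.

In either case,

$$1\le\frac{64b}\rho\,\mathbb E\sum_tG_i(x_t)+\frac{16}{3\lambda\rho b}\,\mathbb E\sum_{t\ i\text{-relevant}}L_t(x_t).$$

Remove the conditioning and sum over $i$. Each round is relevant for at most two indices, which gives (14). ∎

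### Proof of Part 1

It suffices to force each of the three terms separately.

*The term $P^2/R$.* Take $n=\lfloor P\rfloor$, $\lambda=1$, $f_t=L_t$, and the fixed constraint $g_t=G$. The constrained optimal loss is $0$ in every round. After accounting for the rescaling, the regret hypothesis gives $\mathbb E\sum_tL_t(x_t)\le9R$.

Choose $b=\lceil198R/(\rho n)\rceil$. Since $P\le R\le\rho T/400$,

$$b\le\frac{199R}{\rho n}\le\frac T{2n}\le\lfloor T/n\rfloor.$$

The last term of (14) is at most $n/2$. Hence

$$\mathbb E\sum_tG(x_t)\ge\frac{\rho n}{128b}=\Omega(\rho^2P^2/R).$$

*The term $\min\{P,\sqrt{PV}\}$.* We may assume $V>0$. Take $n=\lfloor P\rfloor$, $b=\lceil\sqrt{P/V}\rceil$, $\lambda=b^{-2}$, $f_t=0$ and $g_t=L_t+G$. The rescaled variation is at most $\lambda n\le V$. If $b\le\lfloor T/n\rfloor$, then (14) gives

$$\mathbb E\sum_tg_t(x_t)\ge\frac{\rho n}{64b}=\Omega\big(\rho\min\{P,\sqrt{PV}\}\big).$$

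Otherwise $\sqrt{P/V}>T/(2P)$. Then $\sqrt{PV}<2P^2/T\le2P^2/R$, and the previous term already covers this one.

*The term $1$.* Take $n=b=\lambda=1$, $f_t=0$ and $g_t=L_t+G$. This constraint is fixed, and (14) gives violation $\Omega(\rho)$. ∎

### Proof of Part 2

We combine the random-sign argument for dynamic regret (Zhang, Lu, and Zhou 2018) with nested intervals in the style of Nemirovski and Yudin (1983). The intervals hide the benchmark.

Let $K=30T^2$ and $I_0=[-1,1]$. Choose $I_k$ to be the second or the fourth fifth of $I_{k-1}$, using independent fair coins. Define

$$H(w_1)=\max_{1\le k\le K}10^{-k}\operatorname{dist}(w_1,I_k).$$

Suppose $w_1\notin\operatorname{int}I_{k-1}$. Then $\operatorname{dist}(w_1,I_k)\ge|I_k|$, and so $\operatorname{dist}(w_1,I_l)\le2\operatorname{dist}(w_1,I_k)$ for all $l>k$. All later terms are strictly smaller than term $k$. Thus the germ of $H$ at $w_1$ depends only on $I_1,\dots,I_k$.

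A query can therefore be answered by revealing intervals until one misses the query, and then revealing one more. Each new interval contains the query with probability at most $1/2$. So each query reveals at most three new intervals in expectation. By Markov's inequality, $T$ queries to $H$ enter $\operatorname{int}I_{K-1}$ with probability at most $3T/K=1/(10T)$.

Use $n=\lfloor P\rfloor$ epochs and losses $f_t(w,s)=\zeta_ts$, where the $\zeta_t$ are independent uniform signs. Let $\sigma_t\in\{\pm1\}$ be constant on each epoch and opposite in sign to that epoch's sum of the $\zeta_t$. With $\delta=\min\{1,V/T\}$, set

$$g_t(w,s)=\delta\max\Big\{H(w_1),\ \tfrac12\,50^{-K}|s-\sigma_t|\Big\}.$$

The variation is at most $V$. Feasibility forces $s=\sigma_t$, so there are per-round minimizers that change at most $n-1$ times. By Khintchine's inequality, their expected total loss is at most

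$$-n\sqrt{\lfloor T/n\rfloor/2}\le-\sqrt{nT}/2.$$

Outside $\operatorname{int}I_{K-1}$ we have $H\ge2\cdot50^{-K}$, so $g_t$ and $\delta H$ have the same germ there. With probability at least $1-1/(10T)$, the learner therefore acts as it would on the constraint $\delta H$. In that run $x_t$ is independent of $\zeta_t$, and the expected loss is $0$.

The learner's true expected loss is thus at least $-1/5$. Its expected regret is at least $\sqrt{nT}/2-1/5=\Omega(\sqrt{PT})$. ∎

## J Proof of Theorem 4

Use $(w,s)\in[0,1]\times[-1,1]$, rescaled as in Appendix I. Let $f_t(w,s)=w$ and $\beta=S/(2T)$. First run the learner on the fixed constraint

$$g(w,s)=\big[|s|+\beta(1-2w)\big]_+.$$

Let $(w_t,s_t)$ be its decisions, and let $\sigma_t$ be the sign of $s_t$, with $\sigma_t=1$ when $s_t=0$. Return the subgradient $(-2\beta,\sigma_t)$ when the violation is positive, and $0$ otherwise.

Now consider the constraints

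$$g_t(w,s)=\big[\max\{\sigma_ts,\ |s|-2\beta\}+\beta(1-2w)\big]_+.$$

At $(w_t,s_t)$, the function $g_t$ has the same value as $g$ and admits the same subgradient. The learner is deterministic, so it makes the same decisions on both instances.

Since $g-2\beta\le g_t\le g$, the second instance has variation at most $2\beta T=S$. The points $(0,-\sigma_t\beta)$ are feasible, have loss $0$, and have path length at most $S$. The regret on the second instance is therefore $\sum_tw_t$.

If $\sum_tw_t>T/4$, the second alternative holds. Otherwise the violation on the first instance is at least

$$\beta\sum_t(1-2w_t)\ge\frac{\beta T}2=\frac S4.\qquad∎$$
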